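# Universal Detection and Undecidability of Reactive Scenes in Waveform-Agile Radar

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waveform selection schemes distinguish scenes that evolve independently of the radar from scenes that react to it, and usually take the distinction as prior knowledge. We ask whether the radar can establish it. For measurements governed by a positive controlled Markov kernel of unknown finite order, we construct one waveform strategy and stopping rule that exposes every reactive kernel with asymptotically minimal delay. Its false alarm probability is controlled in every non-reactive scene, and the optimal delay constant is the reciprocal of a rate that can be computed to any accuracy. Our main result is that no algorithm decides whether a kernel is reactive, even when the kernel is known exactly. This holds with two waveforms, one step of memory and a fixed measurement alphabet, for kernels in which no waveform affects the joint law of the other measurements. We also exhibit a first-order kernel that has a non-reactive explanation, but none with finitely many states.

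## I. Introduction and Prior Work

### A. Reactive and Non-Reactive Scenes

A transmitted waveform determines how the present state of a radar scene is measured. It may also alter later states, as when an emitter listens to the radar and retunes. Thornton, Buehrer, Dhillon and Martone [1], building on [2], learn a waveform policy from a controlled Markov kernel of unknown order. They examine both kinds of scene, and propose a smaller context model for scenes that ignore the radar. Whether the scene does so is supplied by the designer.

The kernel does not display the answer. A past measurement must be interpreted together with the waveform that produced it, so the kernel can depend on past waveforms even when the scene does not. This leaves two questions:

1. *How quickly can a radar establish that no non-reactive scene explains its measurements?*
2. *Given the exact kernel, can one decide whether such an explanation exists?*

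We answer both. To our knowledge, neither has been posed for this model.

### B. Hidden-Variable Interpretation

Regard each time step as a party whose setting is the waveform. A non-reactive scene is then a local hidden-variable model [3], [4]. Temporal and causal readings of Bell inequalities appear in [5], [6]. Over a fixed horizon, the existence of such a model is a linear program.

For infinite chains, the closest result is that of Wang, Singh and Navascués [7]. They show that linear programming decides whether given statistics on neighbouring sites extend to *some* translation-invariant local chain. Undecidability appears for related problems in two dimensions [8]. We show that one dimension is already undecidable when the extension is required to be the Markov one.

Kliesch, Gross and Eisert [9] prove that positivity of matrix product operators is undecidable. Massar [10] proves undecidability of consistency for generalized probabilistic theories, including theories on a chain. These results ask whether formal weights are nonnegative, and our reduction shares their use of matrix products. Our kernels, however, are valid by construction, and we must rule in or out *all* hidden explanations. The difficulty is to make a long matrix product visible through a process with one step of memory.

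### C. Sequential Testing Approaches

An and Weber [11] detect reactive jamming when the unjammed transition matrix is known. Sethi et al. [12] study asymptotically optimal sequential tests for Markov data. Our null hypothesis contains arbitrary nonstationary hidden processes, and the radar must also choose its waveforms. We use the divergence-based strength of a Bell experiment from [13], the likelihood-ratio test factors of [14], and Chernoff's principle of sequential design [15]. What we add is the optimal rate for unknown kernels with memory.

### D. Our Contributions

- We give a universal detector of reactivity and a matching converse for its delay (Theorem 1).
- We prove that reactivity of first-order kernels is undecidable (Theorem 2). Consequently, no computable bound limits the length of the waveform pattern needed to expose a reactive kernel.
- We show that a non-reactive explanation of a first-order kernel may require infinitely many states (Theorem 3).

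### E. Notation

We write $y^n=(y_1,\dots,y_n)$. Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $\oplus$ on bits is addition modulo two. For a word $\omega=\sigma_1\cdots\sigma_n$ we put $A_\omega=A_{\sigma_1}\cdots A_{\sigma_n}$. The empty word gives the identity.

## II. Problem Formulation

At step $k$ the radar transmits $w_k\in\mathcal W$ and receives $y_k\in\mathcal Y$. Both alphabets are finite. (In [1] this measurement has index $k+1$.)

**Definition 1 (Kernel).** A kernel of order $U\ge1$ is a conditional distribution $P(y\mid q,w)$, where the *context* $q\in\mathcal Q=(\mathcal W\times\mathcal Y)^U$ lists the preceding $U$ waveforms and measurements. We require all entries to be positive and denote the smallest by $p$.

Let $P_q(y^n\mid w^n)$ be the measurement law from the initial context $q$. Let $P_\nu$ be its average over an initial distribution $\nu$.

**Definition 2 (Non-reactive scene).** A non-reactive scene is a random sequence of maps $s_k:\mathcal W\to\mathcal Y$, independent of the radar's randomness, with $y_k=s_k(w_k)$. If its distribution is $L$, we write
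$$L(y^n\mid w^n)=\Pr\{s_k(w_k)=y_k\text{ for all }k\le n\}.$$
The scene is *finite-state* if $s_k$ is a function of the state of a homogeneous finite Markov chain.

Any state process that ignores the radar, observed through a waveform-dependent noisy channel, has this form. One draws in advance the measurement that each waveform would return.

**Definition 3 (Reactive kernel).** A kernel is *non-reactive* if some non-reactive scene reproduces some $P_\nu$, meaning $L(y^n\mid w^n)=P_\nu(y^n\mid w^n)$ for all $n,w^n,y^n$. Otherwise it is *reactive*.

Under an adaptive strategy $\pi$, the trajectory laws $P_q^\pi$ and $L^\pi$ are obtained by multiplying $P_q$ and $L$ by the same strategy factor. Equality of these laws therefore persists under feedback.

**Lemma 1.** *If one $P_\nu$ is reproduced by a non-reactive scene, then every $P_\nu$ is. The same holds for finite-state scenes. A kernel is reactive if and only if, for some $q$ and $n$, no non-reactive scene reproduces the first $n$ steps of $P_q$.*

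*Proof.* Given $q=(w^U,y^U)$, condition the scene on $\{s_k(w_k)=y_k,\ k\le U\}$, which has positive probability, and discard the first $U$ steps. The result reproduces $P_q$. Mixtures give every $P_\nu$. For a finite-state scene, both operations change only the initial distribution.

The scene distributions that reproduce $n$ steps of $P_q$ form a decreasing sequence of weakly compact sets. If all are nonempty, so is their intersection. ∎

We call the least such $n$ the *exposure length* $n^*(P)$.

**Definition 4 (Test).** A test of level $\alpha$ is a waveform strategy and a stopping time $\tau$ such that $\Pr(\tau<\infty)\le\alpha$ in every non-reactive scene.

**Remark 1.** Any finite segment of a non-reactive scene can be generated by a finite-state one. Restricting Definition 4 to finite-state scenes therefore gives exactly the same tests.

An evident necessary condition for non-reactivity is *no-signalling*: for all $q$ and $k\le n$, the sum $\sum_{y_k}P_q(y^n\mid w^n)$ does not depend on $w_k$. By conditioning, it suffices to verify this for one $P_\nu$.

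## III. Universal Detection Approach

### A. Probes and the Detector

Let $\pi$ range over distributions on deterministic $n$-step strategies, and $L$ over distributions of $s^n$. Define
$$\Delta_n=\max_q\max_\pi\min_L\mathrm{KL}(P_q^\pi\,\|\,L^\pi).\tag{1}$$
The divergence is linear in $\pi$, since the strategy factor cancels inside the logarithm, and it is convex in $L$. Taking $L$ uniform gives $\Delta_n\le n\log|\mathcal Y|$.

**Definition 5 (Probe).** A probe of length $n$ is a strategy $\pi$ together with a positive function $\phi$ of the trajectory, such that $\mathbb E_s^\pi\phi\le1$ for every deterministic scene $s=s^n$. Its *rate* under $P$ is $\min_q\frac1n\mathbb E_q^\pi\log\phi$.

Let $\rho(P)$ be the supremum of the rates of all probes. Probes with rational $\pi$ and $\phi$ give the same supremum, by approximation and a slight rescaling of $\phi$. Enumerate them as $(\pi_j,\phi_j)$, with lengths $n_j$, starting with a probe of length one that has $\phi_1=1$.

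> **Algorithm 1: Universal detection of reactivity**
>
> Set $\Lambda=1$. For $m=3,4,\dots$:
>
> 1. Call probe $j$ eligible if $j$, $n_j$ and $\max|\log\phi_j|$ are all at most $\log m$.
> 2. Run each eligible probe $m^2$ times in succession, recording its average of $(\log\phi_j)/n_j$.
> 3. Run the probe with the largest average $m^3$ times.
>
> Each run uses fresh randomness and multiplies $\Lambda$ by its value of $\phi$. Let $\tau_\alpha$ be the first step at which $\Lambda\ge1/\alpha$.

### B. Asymptotic Analysis

**Lemma 2.** *For all $n,h\ge1$,*
$$\rho(P)\ge\frac{\bigl(1-(1-p^U)^h\bigr)\Delta_n}{n+hU}.\tag{2}$$

*Proof.* Let $q,\pi$ attain the maxima in (1), and let $L$ be the corresponding minimizer. Put $\phi=P_q/L$ on trajectories compatible with $\pi$, and $\phi=1$ elsewhere. Moving $L$ toward the point mass at $s$ changes the divergence at rate $1-\mathbb E_s^\pi\phi$, which must be nonnegative. Hence $(\pi,\phi)$ is a probe, and $\mathbb E_q^\pi\log\phi=\Delta_n$.

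Now make up to $h$ attempts to reach $q$, each by transmitting its $U$ waveforms. At the first success, run $(\pi,\phi)$. If all attempts fail, use the factor $1$. Pad to length $n+hU$. This is again a probe, and each attempt succeeds with conditional probability at least $p^U$. ∎

**Lemma 3.** *Algorithm 1 has level $\alpha$. Under any kernel, if it is run without stopping, the value $\Lambda_k$ after $k$ steps satisfies $\liminf k^{-1}\log\Lambda_k\ge\rho(P)$ almost surely.*

*Proof.* In a non-reactive scene, condition on the entire sequence $(s_k)$. The successive values of $\Lambda$ form a nonnegative supermartingale, so Ville's inequality gives level $\alpha$.

Under $P$, repeat probe $j$. The contexts at the starts of the runs form a Markov chain. Only the first $U$ kernel factors depend on the initial context. Thus the laws of $U$ consecutive runs from any two contexts have ratio at least $p^U$, and the chain contracts total variation by a factor $1-p^U$ every $U$ runs.

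Let $\gamma_j$ be the stationary mean of $(\log\phi_j)/n_j$. It is at least the rate of probe $j$. Summing the geometrically decaying correlations shows that, for an eligible probe and any initial context, the average over $N$ runs has mean square deviation at most $C(\log m)^2/N$ from $\gamma_j$. Here $C$ depends only on $p$ and $U$.

Fix $\varepsilon>0$. Since $\sum_m(\log m)^3/m^2<\infty$, Chebyshev's inequality and the Borel–Cantelli lemma apply. Almost surely, for all large $m$, every average in steps 2 and 3 is within $\varepsilon$ of its stationary mean. For each fixed $j$, step 3 then eventually increases $\log\Lambda$ by at least $\gamma_j-3\varepsilon$ per step.

The rounds before round $m$ last at least a constant times $m^4$ steps. All executions of step 2 so far, together with the whole current round, contribute $O(m^3\log^2m)$ to both the elapsed time and $|\log\Lambda|$. Hence $\liminf k^{-1}\log\Lambda_k\ge\gamma_j-3\varepsilon$. Let $\varepsilon\to0$ and take the supremum over $j$. ∎

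**Lemma 4.** *Let $\bar\rho>(\Delta_n+\log|\mathcal Q|)/n$ for some $n$. Any tests $\tau_\alpha$ of level $\alpha$, even ones designed for $P$, satisfy*
$$\Pr\nolimits_P\{\tau_\alpha\le\log(1/\alpha)/\bar\rho\}\to0\qquad(\alpha\to0).$$

*Proof.* Choose $\varepsilon>0$ with $c:=\Delta_n+\log|\mathcal Q|+2\varepsilon<n\bar\rho$. Restricting $L$ to full support does not change the infimum in (1). By the minimax theorem, each $q$ has a full-support $L_q$ with $\mathrm{KL}(P_q^\pi\|L_q^\pi)\le\Delta_n+\varepsilon$ for every $\pi$.

Form a non-reactive scene from independent blocks of length $n$ with law $|\mathcal Q|^{-1}\sum_qL_q$. The log-likelihood ratio of $P$ to this scene has bounded block increments. Given the radar's random seed and the past, each increment has mean at most $c-\varepsilon$ under $P$. After $N$ blocks, the log-likelihood ratio therefore exceeds $Nc$ with probability $O(1/N)$, uniformly over strategies. A change of measure gives
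$$\Pr\nolimits_P(\tau_\alpha\le Nn)\le\alpha e^{Nc}+O(1/N).$$
Take $N=\lceil\log(1/\alpha)/(n\bar\rho)\rceil$. ∎

**Theorem 1 (Universal optimal detection).** *For every kernel, $\rho(P)=\lim\Delta_n/n$, and $\rho(P)>0$ exactly when $P$ is reactive. Algorithm 1 depends only on the alphabets and $\alpha$, has level $\alpha$, and under every reactive kernel satisfies*
$$\frac{\tau_\alpha}{\log(1/\alpha)}\longrightarrow\frac1{\rho(P)}\quad\text{in probability as }\alpha\to0.$$
*No tests of level $\alpha$ attain a smaller constant. For rational $P$, the rate $\rho(P)$ can be computed to any prescribed additive accuracy.*

*Proof.* If $\rho(P)>0$, Lemma 3 gives $\limsup\tau_\alpha/\log(1/\alpha)\le1/\rho(P)$ almost surely. Comparison with Lemma 4 yields
$$\rho(P)\le(\Delta_n+\log|\mathcal Q|)/n\quad\text{for every }n,\tag{3}$$
which also holds when $\rho(P)=0$. Together, (2) and (3) give $\Delta_n/n\to\rho(P)$. Lemma 4 now applies to every $\bar\rho>\rho(P)$, which proves both delay statements.

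If $P$ is non-reactive, every $\Delta_n$ vanishes. If it is reactive, uniformly random waveforms give $\Delta_{n^*}>0$, and (2) applies.

Finally, take $h=\lceil p^{-U}\log n\rceil$. The bounds (2) and (3) then differ by $O(\log n/n)$, with a computable constant. Each $\Delta_n$ can be approximated by a finite search: mixing $L$ with weight $\varepsilon$ of the uniform law costs at most $-\log(1-\varepsilon)$ and makes the objective Lipschitz with a computable constant. ∎

## IV. Undecidability of Reactivity

We now show that positivity of $\rho(P)$ cannot be decided. The construction plays several CHSH games [3] in each pair of consecutive steps, using noisy Popescu–Rohrlich boxes [16] very close to the classical bound. Correlations between their small deviations from that bound encode products of arbitrary matrices.

### A. Kernel Design

Let $A_\sigma$, for $\sigma$ in a finite set $\Sigma$, be rational matrices on $\mathbb R^{d+1}$ with standard basis $e_0,\dots,e_d$. Define *labels* $\mathcal I=\{\pm1,\dots,\pm d\}$, and put
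$$e_{-i}=-e_i,\qquad r_i=e_0+\delta e_i\quad(i\in\mathcal I),\qquad\delta=1/100.$$
The vectors $r_i$ average to $e_0$ and span $\mathbb R^{d+1}$. We can therefore compute rationals $c_\sigma(i,j)$ with
$$A_\sigma=(2d)^{-2}\sum_{i,j\in\mathcal I}c_\sigma(i,j)\,r_ir_j^{\mathsf T}.$$
Set $t_\sigma(i,j)=\frac14+\varepsilon c_\sigma(i,j)$, where the small rational $\varepsilon>0$ is fixed in Lemma 6.

Let $\mathcal W=\{0,1\}$ and $\mathcal X=\{0,1\}^\Sigma\times\mathcal I$. A *cell* has two waveforms $a,b$ and two outputs $X=(x,i)$ and $Z=(z,j)$ in $\mathcal X$. Game $\sigma$ is *lost* when $\ell_\sigma:=x_\sigma\oplus z_\sigma\oplus ab$ equals $1$. Put
$$G_{ij}(x,z\mid a,b)=\prod_{\sigma\in\Sigma}\tfrac12\,t_\sigma(i,j)^{\ell_\sigma}\bigl(1-t_\sigma(i,j)\bigr)^{1-\ell_\sigma}.$$
Both marginals of $G_{ij}$ are uniform.

The measurement alphabet is $\mathcal Y=\mathcal X^2$, with $y_k=(X_k,Z_k)$. The kernel is
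$$P(y_k\mid w_{k-1},y_{k-1},w_k)=\frac{r_{j_{k-1}}^{\mathsf T}r_{i_k}}{(2d)^2}\;G_{i_{k-1}j_k}(x_{k-1},z_k\mid w_{k-1},w_k).\tag{4}$$
Thus $x_k$ and $j_k$ are uniform, the label $i_k$ is weakly correlated with $j_{k-1}$, and $z_k$ completes the games opened by $x_{k-1}$. This is a positive rational kernel of order one whenever all $t_\sigma(i,j)\in(0,1)$.

Start with $w_0=0$ and $y_0$ uniform, and call this initial distribution $\nu$. Cell $k$ consists of $(X_k,Z_{k+1})$ with waveforms $(w_k,w_{k+1})$. By (4), the odd cells and the even cells form two independent chains. Define
$$M(X,Z\mid a,b)=(2d)^{-2}G_{ij}(x,z\mid a,b)\,r_ir_j^{\mathsf T}.$$
The first $n$ cells of either chain have probability
$$e_0^{\mathsf T}M_1M_2\cdots M_ne_0,\tag{5}$$
where $M_l$ is $M$ evaluated at the $l$th cell of that chain. The sums $\sum_XM$ and $\sum_ZM$ do not depend on $(a,b)$, so the kernel is no-signalling. Also, $\sum_{X,Z}M=e_0e_0^{\mathsf T}$.

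### B. Deterministic Responses

A *table* $\lambda=(X^0,X^1,Z^0,Z^1)\in\mathcal X^4$ specifies a cell's outputs for each waveform. Its response is
$$D_\lambda(X,Z\mid a,b)=\mathbf 1\{X=X^a,\ Z=Z^b\}.$$
Let $V$ be the real span of these functions, and define the linear functionals
$$\beta_\sigma(F)=\sum_{a,b,X,Z}\bigl(\ell_\sigma-\tfrac14\bigr)F(X,Z\mid a,b).$$
Applied entrywise, they give
$$\beta_\sigma(M)=4\varepsilon A_\sigma.\tag{6}$$

The four bits $x^a_\sigma\oplus z^b_\sigma\oplus ab$ sum to $1$ modulo two. A table therefore loses each game on one or three waveform pairs, and $\beta_\sigma(D_\lambda)\in\{0,2\}$. This is the CHSH inequality.

Call $\sigma$ *bad* for $\lambda$ if it is lost three times. Call $\lambda$ *tight* if it has no bad game, and let $T$ be the span of the tight responses. For each $\sigma$, fix a table $\lambda_\sigma$ whose only bad game is $\sigma$.

The next lemma says that the equations $\beta_\sigma=0$ are the only linear constraints defining $T$ within $V$. For one game this is a lifting of the CHSH facet, as studied by Pironio [17]. We need several games that share their waveforms.

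**Lemma 5.** *For every $F\in V$, we have $F-\frac12\sum_\sigma\beta_\sigma(F)D_{\lambda_\sigma}\in T$.*

*Proof.* Fix $Z^0,Z^1$. Say that $X^a$ *decides* $\sigma$ if $a=z^0_\sigma\oplus z^1_\sigma$. Then $\sigma$ is bad exactly when $x^a_\sigma\ne z^0_\sigma$. The other entry $X^{1-a}$ is *idle* for $\sigma$: it loses exactly one of its two pairs, whatever its bit.

Choose $\bar X^0,\bar X^1$ with both bit vectors equal to $z^0$, which makes the table tight. Writing $[X^0,X^1]$ for the response, we have
$$[X^0,X^1]=[X^0,\bar X^1]+[\bar X^0,X^1]-[\bar X^0,\bar X^1].$$
The first table on the right retains exactly the bad games decided by $X^0$, the second retains those decided by $X^1$, and the third is tight. This gives two rules modulo $T$.

- **Splitting.** If both entries decide some bad game, the response is a sum of two responses with fewer bad games.
- **Replacement.** An entry that is idle for every bad game may be changed in any way that creates no new bad game.

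By symmetry, both rules also hold for $Z^0,Z^1$, where $Z^b$ decides $\sigma$ if $b=x^0_\sigma\oplus x^1_\sigma$.

Suppose a table has at least two bad games and cannot be split on either side. Flip the bit of one bad game in the idle $X$ entry, as replacement allows. This changes the deciding $Z$ entry for that game alone, so splitting now applies. By induction, $V/T$ is spanned by responses with exactly one bad game.

It remains to show that all tables whose only bad game is $\sigma$ are congruent modulo $T$. View the four entries as the vertices of a cycle with edges $X^aZ^b$. Each game has one exceptional edge: the edge won if the game is bad, and the edge lost otherwise. A *move* flips that game's bit at an endpoint of its exceptional edge. It shifts the exceptional edge across that vertex and preserves whether the game is bad. Four moves in one direction flip all four bits, so eight moves visit all eight bit patterns of the same status.

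For $\sigma$, the endpoints of the exceptional edge are its idle entries. Its moves are therefore allowed by replacement, and they can make any chosen entry idle. While an entry is idle for $\sigma$, replacement also allows us to change its label or to perform a move of another game there. We can thus set all labels and the patterns of all other games, and finally the pattern of $\sigma$.

Hence $V=T+\operatorname{span}\{D_{\lambda_\sigma}\}$. Applying each $\beta_\sigma$ identifies the coefficients. ∎

### C. Decomposition of a Cell

Let $\mathcal B=\{v:\|v-e_0\|_2\le\frac14\}$, and let $\mathcal K$ be the convex cone generated by the matrices $uv^{\mathsf T}$ with $u,v\in\mathcal B$. For $0\le i,j\le d$,
$$(e_0+\tfrac14e_i)(e_0\pm\tfrac14e_j)^{\mathsf T}+(e_0-\tfrac14e_i)(e_0\mp\tfrac14e_j)^{\mathsf T}=2e_0e_0^{\mathsf T}\pm\tfrac18e_ie_j^{\mathsf T}.$$
By convexity,
$$e_0e_0^{\mathsf T}+R\in\mathcal K\quad\text{whenever}\quad\sum_{i,j}|R_{ij}|\le\tfrac1{16}.\tag{7}$$

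**Lemma 6.** *One can compute a rational $\varepsilon>0$ such that all $t_\sigma(i,j)\in(0,1)$ and*
$$M=\sum_{\lambda\ \mathrm{tight}}C_\lambda D_\lambda+2\varepsilon\sum_\sigma A_\sigma D_{\lambda_\sigma},\qquad C_\lambda\in\mathcal K.\tag{8}$$

*Proof.* We first check that the entries of $M$ lie in $V$. For one game, give each of the eight one-loss patterns the weight $(3-4t)/16$, and each of the eight three-loss patterns the weight $(4t-1)/16$. These signed weights sum to one. For every $(a,b)$, they give the output bits the distribution $\frac12t^\ell(1-t)^{1-\ell}$. Taking products over games, with both $X$ labels equal to $i$ and both $Z$ labels equal to $j$, represents each $G_{ij}$.

Let $M^\circ$ be the value of $M$ at $\varepsilon=0$. At $t=\frac14$, the weights above are uniform on the one-loss patterns. Hence $M^\circ=\sum_{\lambda\ \mathrm{tight}}C_\lambda^\circ D_\lambda$, where
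$$C_\lambda^\circ=8^{-|\Sigma|}(2d)^{-4}(e_0+\delta e_{i^0}+\delta e_{i^1})(e_0+\delta e_{j^0}+\delta e_{j^1})^{\mathsf T}$$
and $i^0,i^1,j^0,j^1$ are the labels of $\lambda$. Indeed, averaging over the two unused labels leaves $r_{i^a}r_{j^b}^{\mathsf T}$. Since $4\delta+4\delta^2<1/16$, each $C_\lambda^\circ$ satisfies (7) strictly once its scalar factor is removed.

By (6) and Lemma 5, the entries of
$$M-M^\circ-2\varepsilon\sum_\sigma A_\sigma D_{\lambda_\sigma}$$
lie in $T$. Expand them in a fixed basis of $T$ consisting of tight responses, and add the coefficients to the $C_\lambda^\circ$. These coefficients tend to zero with $\varepsilon$, so (7) continues to hold for small $\varepsilon$. All quantities are rational, and we may halve $\varepsilon$ until the finitely many required inequalities hold. ∎

**Proposition 1.** *For the kernel (4):*

*(a) If $e_0^{\mathsf T}A_\omega e_0<0$ for some word $\omega$, the kernel is reactive.*

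*(b) If $u^{\mathsf T}A_\omega v\ge0$ for all words $\omega$ and all $u,v\in\mathcal B$, the kernel is non-reactive.*

*Proof.* (a) Suppose the kernel is non-reactive. By Lemma 1, a scene reproduces $P_\nu$. It induces random tables $\lambda^{(1)},\lambda^{(2)},\dots$ for the odd cells, and (5) equals the expected product of their responses. Apply $\beta_{\sigma_l}$ to the $l$th cell. By (6), for $\omega=\sigma_1\cdots\sigma_n$,
$$(4\varepsilon)^n\,e_0^{\mathsf T}A_\omega e_0=\mathbb E\prod_{l=1}^n\beta_{\sigma_l}(D_{\lambda^{(l)}})\ge0.\tag{9}$$

(b) Extend the coefficients in (8) by $C_{\lambda_\sigma}=2\varepsilon A_\sigma$, and by $C_\lambda=0$ for the remaining tables. Give a sequence of tables the weight
$$e_0^{\mathsf T}C_{\lambda^{(1)}}\cdots C_{\lambda^{(n)}}e_0.$$
Expand each tight coefficient into generators of $\mathcal K$. The weight becomes a nonnegative combination of products of numbers $u^{\mathsf T}A_\omega v$ with $u,v\in\mathcal B$, so it is nonnegative.

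Summing (8) over the outputs gives $\sum_\lambda C_\lambda=e_0e_0^{\mathsf T}$. The weights are therefore consistent probability distributions and define an infinite random sequence of tables. By (8), this sequence reproduces (5).

Take independent copies for the odd and even cells. Let $s_k(w)$ consist of $X^w$ from the table of cell $k$ and $Z^w$ from the table of cell $k-1$. This non-reactive scene reproduces $P_\nu$. ∎

### D. The Reduction

The conditions in Proposition 1 are not complementary in general. The next construction closes the gap.

**Lemma 7.** *Let $f(\omega)=\eta^{\mathsf T}B_\omega\zeta$ for $\omega\in\{1,2\}^*$, with rational vectors and matrices of dimension $m$. One can compute a kernel (4), with $|\Sigma|=4$ and $d=m+1$, that is non-reactive exactly when $f(\omega)\ge0$ for all $\omega$.*

*Proof.* Positive rescaling preserves signs, so assume that $\eta,\zeta$ have Euclidean norm at most one and that $B_1,B_2$ are contractions. Place them on coordinates $2,\dots,m+1$, and put
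$$\hat\eta=e_0+e_1+\eta,\qquad\hat\zeta=e_0-e_1+\zeta.$$
With $\Sigma=\{1,2,3,4\}$, define
$$A_\sigma=\operatorname{diag}(1,1,B_\sigma)\quad(\sigma=1,2),\qquad A_3=e_0\hat\eta^{\mathsf T},\qquad A_4=\hat\zeta e_0^{\mathsf T}.$$
For $\omega\in\{1,2\}^*$,
$$e_0^{\mathsf T}A_3A_\omega A_4e_0=\hat\eta^{\mathsf T}A_\omega\hat\zeta=1-1+f(\omega)=f(\omega).\tag{10}$$
A negative value of $f$ therefore makes the kernel reactive, by Proposition 1(a).

Suppose $f\ge0$. Since $A_3$ and $A_4$ have rank one, each number in Proposition 1(b) is a product of factors $u^{\mathsf T}A_\omega v$ with
$$\omega\in\{1,2\}^*,\qquad u\in\mathcal B\cup\{\hat\eta\},\qquad v\in\mathcal B\cup\{\hat\zeta\}.$$
Such an $A_\omega$ fixes $e_0$ and acts as a contraction on its orthogonal complement. If both vectors are in $\mathcal B$, the factor is at least $\frac9{16}-\frac1{16}$. If exactly one is, the factor is at least $\frac34-\frac{\sqrt2}4$. In the remaining case it equals $f(\omega)$. Thus Proposition 1(b) applies. ∎

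**Theorem 2 (Undecidability).** *No algorithm decides whether a given rational kernel is reactive. This remains true for positive no-signalling kernels of order one with $|\mathcal W|=2$ and $|\mathcal Y|=608^2$.*

*Proof.* We use Rote's form [18, Theorem 1(c)] of the undecidability of emptiness for probabilistic automata. Given two rational stochastic $18\times18$ matrices $B_1,B_2$ and a rational probability vector $\eta$, it is undecidable whether $\eta^{\mathsf T}B_\omega g>1/18$ for some word $\omega$, where $g=(1,0,\dots,0)^{\mathsf T}$.

Set $\zeta=\frac1{18}\mathbf 1-g$, so that $f(\omega)=\frac1{18}-\eta^{\mathsf T}B_\omega g$. Lemma 7 gives a kernel that is reactive exactly when such a word exists. Here $d=19$ and $|\mathcal X|=2^4\cdot38=608$. ∎

**Corollary 1.** *On this class of kernels, no computable function bounds $n^*(P)$ from above for all reactive $P$. The same holds for the optimal delay constant $1/\rho(P)$.*

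*Proof.* For a given horizon, reproducing $P_q$ is a rational linear feasibility problem. A computable bound on $n^*$ would therefore decide reactivity. So would a computable bound on $1/\rho$, since Theorem 1 approximates $\rho$ to any accuracy. ∎

## V. Memory of a Non-Reactive Explanation

The scenes in [1] have finitely many states. One might expect a non-reactive kernel with one step of memory to have an explanation of that kind. We refute this by inserting an irrational rotation into Lemma 7. Such rotations are a classical obstruction to finite hidden Markov representations [19]. Here, however, the observed process is itself Markov under every waveform sequence.

**Theorem 3 (Infinite hidden memory).** *There is a positive rational kernel of order one, with two waveforms, that is reproduced by a non-reactive scene but by no finite-state non-reactive scene.*

*Proof.* Let $R_\theta$ be the plane rotation with $\cos\theta=3/5$ and $\sin\theta=4/5$. Apply Lemma 7 with $B_1=B_2=\operatorname{diag}(1,R_\theta)$ and $\eta=\zeta=(\frac12,\frac12,0)^{\mathsf T}$. For a word of length $n$,
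$$f(\omega)=\tfrac14(1+\cos n\theta)\ge0,$$
so the kernel is non-reactive.

Suppose a finite-state scene reproduces it. By Lemma 1, we may assume that it reproduces $P_\nu$. The tables of the odd cells are then functions of a finite Markov chain, obtained by grouping steps in pairs. The right side of (9) has the form $\mu^{\mathsf T}N_{\sigma_1}\cdots N_{\sigma_n}\mathbf 1$. Here $\mu$ is the initial distribution, and $N_\sigma$ is the transition matrix with its rows weighted by the values of $\beta_\sigma$, which are nonnegative. Using the words $3\,1^n4$ and (10), and absorbing constants, we obtain
$$1+\cos n\theta=u^{\mathsf T}N^nv\qquad(n\ge0)$$
with $u,N,v$ entrywise nonnegative.

Delete the states that lie on no path from the support of $u$ to the support of $v$. Each entry of $N^n$ is now bounded by a constant times $u^{\mathsf T}N^{n+h}v$, for some $h$ depending only on the entry. Hence $N$ has spectral radius at most one.

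The generating function of $1+\cos n\theta$ has a pole at $e^{-\mathrm i\theta}$, so $e^{\mathrm i\theta}$ is an eigenvalue of $N$. By the Perron–Frobenius theorem, it must be a root of unity. This is impossible, because $2\cos\theta=6/5$ is not an algebraic integer. ∎

## VI. Conclusion and Future Directions

A radar can expose every reactive positive kernel without knowing its order or entries, and asymptotically as fast as if it knew them. Yet even exact knowledge of the kernel does not yield a procedure for deciding whether there is any reaction to expose. When there is none, every non-reactive explanation may need infinitely many states.

These are statements of principle. Algorithm 1 is not efficient, and the hard instances use a large alphabet and very weak reactions. We have not determined the smallest measurement alphabet for which Theorem 2 holds. We also leave open whether the existence of a *finite-state* non-reactive explanation is decidable, and how much tracking performance must be given up to attain a prescribed detection rate.
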